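\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\begin{document}

\title{A singularity at the percolation threshold in dilute systems:
generic mixed satisfiability and the order parameter of 2-sat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cluster expansion of a dilute system, once reordered in powers of the
density, has been used beyond the percolation threshold on the assumption that
the quantity computed is regular there. We show that this assumption generically
fails for the free-energy of mixed satisfiability problems. Add to random K-sat,
$K\ge2$, an arbitrarily small proportion of longer clauses, with exponentially
decaying weights. At each fixed temperature, and for almost every choice of the
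weights, the free-energy has no analytic continuation through the percolation
threshold, although all its derivatives stay finite. At zero temperature this
holds for the entropy of solutions. The cluster series therefore diverges at
every density above the threshold. For pure 2-sat at zero temperature we prove
that the order parameter is singular at percolation, and so is the entropy cost
of a clause joining two formul{\ae}, as a function of their two densities.
Whether the entropy of pure K-sat is itself singular is not decided here.
\end{abstract}

\section{Introduction}

Few quantities in dilute disordered systems can be computed in closed form, and
series in the density are among the rare explicit tools. Monasson and
Zecchina~\cite{MZ} derived such a series for the entropy of random
K-satisfiability (K-sat) from the replica symmetric ({\sc rs}) {\it Ansatz}.
Semerjian and Cugliandolo~\cite{SC} recovered its first terms by summing over the
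finite clusters of the formula and reordering the result in powers of the clause
density $\alpha$. The sum over clusters is exact only up to the percolation
threshold $\alpha_p$, which lies well inside the satisfiable phase. They raised
three questions. Is the {\sc rs} {\it Ansatz} correct above $\alpha_p$? Does the
reordered series give the right answer there? Is there a singularity at
$\alpha_p$? They conjectured that reordering works for quantities governed by the
local tree structure, and doubted that the entropy is one of them. The method was
later used above $\alpha_p$, with the proviso that the quantity computed is not
singular at percolation~\cite{SM}.

The first question has been answered positively. The {\sc rs} formula holds at high
temperature~\cite{Tal} and, at low density, at all positive
temperatures~\cite{MS}. For the number of solutions it holds in the whole
satisfiable phase of 2-sat~\cite{2sat}, up to the Gibbs uniqueness threshold for
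$K\ge3$~\cite{uniq}, and up to condensation for large $K$~\cite{HLY}. Near
$\alpha_p$ the entropy is thus a local quantity, and one would expect percolation
to leave no trace on it. To our knowledge the only known trace is a change of type
of the distribution of local fields. In 2-sat it is purely atomic up to
$\alpha_p$ and has a continuous part beyond~\cite{MNZ}. This says nothing about
averages of smooth functions.

In this article we prove that there is nevertheless a singularity, and that the
reordered series diverges above it, for almost every mixture of clause lengths in
a natural family of small perturbations of K-sat. The singularity is present at
any fixed temperature, however high. As with those of Griffiths~\cite{Gri} and
Isakov~\cite{Isa}, no divergent derivative reveals it. It differs from them in
that it occurs in the density, exactly at $\alpha_p$, and needs no
low-temperature phase. For pure 2-sat we obtain singularities of explicit
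functions, with no genericity assumption.

The paper is organized as follows. Section~\ref{model} defines the models and
states the results. Section~\ref{method} sets up the cluster expansion.
Section~\ref{free} proves the singularity of the free-energy, and
Section~\ref{disc} discusses its origin. Section~\ref{two} treats pure 2-sat, and
Section~\ref{concl} concludes. Two technical proofs are in the Appendix.

\section{Mixed satisfiability}
\label{model}

A {\it mixture} is a non-zero sequence $\gamma=(\gamma_k)_{k\ge2}$ with
$0\le\gamma_k\le C\theta^k$ for some $\theta<1$. The random formula on $N$
variables has, for each $k\le N$, an independent Poisson number of clauses of
length $k$, with mean $\gamma_kN$. Each clause picks $k$ distinct variables
uniformly and negates each with probability $1/2$.

For $0<\beta<\infty$ let $Z=\sum e^{-\beta E}$, where the sum is over assignments
and $E$ counts the violated clauses. For $\beta=\infty$ let $Z$ be the number of
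assignments that minimize $E$, as in~\cite{SC}. For a satisfiable formula this is
the number of solutions. Put
\begin{equation}
\lambda=1-e^{-\beta},\qquad b(\gamma)=\sum_kk(k-1)\gamma_k,\qquad
\phi(\gamma)=\lim_{N\to\infty}\frac1N\,\E\ln Z .
\end{equation}
Percolation occurs at $b=1$, and we use $\phi$ only for $b<1$, where the limit
exists for elementary reasons. We call $\phi$ the free-energy, omitting a factor
$-\beta$. At $\beta=\infty$ it is the entropy.

Along a ray $\gamma=\alpha c$ the threshold is $\alpha_p=1/b(c)$. The {\it cluster
series} is the Taylor series of $\phi(\alpha c)$ at $\alpha=0$. For pure K-sat it
is the reordered series of~\cite{SC}. We call a function on $[0,\alpha_p)$
{\it singular at} $\alpha_p$ if it has no holomorphic continuation to any disc
centered at $\alpha_p$. In that case no extension to larger $\alpha$ is analytic at
$\alpha_p$, whatever the system does above the threshold.

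\begin{theorem}\label{main}
Fix $\beta\in(0,\infty]$.

\noindent{\rm(a)} For every mixture $c$, the function $\alpha\mapsto\phi(\alpha c)$
is real-analytic on $[0,\alpha_p)$, and each of its derivatives has a finite limit
at $\alpha_p$.

\noindent{\rm(b)} Fix $K\ge2$, $\varepsilon>0$ and $\theta\in(0,1)$. Let $c_k=0$
for $k<K$ and
\begin{equation}
c_k=\delta_{k,K}+\varepsilon\theta^k\xi_k\qquad(k\ge K),
\end{equation}
with $\xi_k$ independent and uniform on $[0,1]$. For almost every $\xi$ the
function $\phi(\alpha c)$ is singular at $\alpha_p$. In particular its cluster
series diverges for every $\alpha>\alpha_p$.
\end{theorem}

For the second result take pure 2-sat at $\beta=\infty$, with density
$\alpha<\alpha_p=1/2$. Let $p_\alpha$ have the limiting law of the fraction of
solutions in which a given variable is true. Its moments
$m_n(\alpha)=\E\,p_\alpha^n$ form the order parameter of the replica method. For
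independent $p_\alpha$ and $p'_{\alpha'}$ let
\begin{equation}\label{Delta}
\Delta(\alpha,\alpha')=\E\ln(1-p_\alpha p'_{\alpha'})
=-\sum_{n\ge1}\frac{m_n(\alpha)\,m_n(\alpha')}{n}.
\end{equation}
This is the mean change of entropy when one random clause joins two independent
formul{\ae}. Its diagonal $\Delta(\alpha,\alpha)$ is the derivative of the entropy.

\begin{theorem}\label{pure}
For pure 2-sat at $\beta=\infty$ the following hold.

\noindent{\rm(a)} There is no disc centered at $1/2$ to which all the $m_n$
continue holomorphically with a bound of the form $|m_n|\le Cn^A$.

\noindent{\rm(b)} $\Delta$ has no holomorphic continuation to a neighborhood of
$(1/2,1/2)$ in $\C^2$.

\noindent{\rm(c)} The fraction $\mathbb P(p_\alpha=1/2)$ of unbiased variables is
singular at $1/2$, although all its derivatives have finite limits there.
\end{theorem}

\section{The method}
\label{method}

\subsection{Clusters and local fields}

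For $b(\gamma)<1$ the cluster of a given variable converges in law to a finite
Galton--Watson tree formula $T$. Each variable has a Poisson number, with mean
$k\gamma_k$, of child clauses of length $k$, and each of these brings $k-1$ new
variables. A signed rooted tree with $|T|$ variables and $\ell_k(T)$ clauses of
length $k$ has probability
\begin{equation}\label{weight}
w_T(\gamma)=a_T\,e^{-|T|\sum_kk\gamma_k}\prod_k\gamma_k^{\ell_k(T)},
\end{equation}
where $a_T>0$ does not depend on $\gamma$. Since $\ln Z$ is additive over clusters,
we have the expansion of~\cite{SC},
\begin{equation}\label{cluster}
\phi(\gamma)=\sum_Tw_T(\gamma)\,\frac{\ln Z(T)}{|T|}.
\end{equation}
Trees are satisfiable, so $0\le\ln Z(T)\le|T|\ln2$.

\begin{lemma}\label{sub}
Let $0\le\gamma^*_k\le C\theta^k$, $b(\gamma^*)<1$ and $\theta<\vartheta<1$. There
are $r,\delta>0$ such that $\sum_Te^{\delta|T|}\sup|w_T(\gamma)|<\infty$, where the
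supremum is over complex $\gamma$ with $|\gamma_k-\gamma_k^*|\le r\vartheta^k$ for
all $k$.
\end{lemma}

\begin{proof}
Put $\bar\gamma_k=\gamma_k^*+r\vartheta^k$ and
$z=\exp(\delta-\sum k\gamma_k^*+r\sum k\vartheta^k)$. The sum is at most
$\sum_Ta_Tz^{|T|}\prod\bar\gamma_k^{\ell_k(T)}$. Its partial sums over trees of
bounded depth are the iterates of
$Y\mapsto z\exp(\sum k\bar\gamma_kY^{k-1})$, starting from $0$. Since
$b(\gamma^*)<1$, some $Y\in(1,1/\vartheta)$ is mapped strictly below itself when
$r=\delta=0$. This remains true for small $r,\delta$, and then $Y$ bounds the sum.
\end{proof}

Thus $\phi$ extends to a bounded function on this polydisc, continuous in the
product topology and holomorphic in any finite set of coordinates. This gives the
analyticity in Theorem~\ref{main}(a). The finiteness of the derivatives at
$\alpha_p$ is proved in the Appendix and is not used elsewhere.

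Write the probability that the root of $T$ is true as
$p=\sigma(h)=1/(1+e^{-h})$. The law $P$ of the local field $h$ is symmetric. Negate
variables if necessary, so that each child appears negated in its parent clause.
Then $h$ is a sum, over the clauses at the root, of terms
$\pm u(h_1,\dots,h_{k-1})$. The signs are independent and uniform, the $h_i$ are
the fields of the subtrees, and
\begin{equation}
u(h_1,\dots,h_j)=-\ln\bigl(1-\lambda\,\sigma(h_1)\cdots\sigma(h_j)\bigr).
\end{equation}
Let $\U_j(\mu_1,\dots,\mu_j)$ be the average of the images of
$\mu_1\otimes\dots\otimes\mu_j$ under $u$ and under $-u$. With $\exp_*$ the
convolution exponential,
\begin{equation}\label{RS}
P=e^{-\sum k\gamma_k}\exp_*Q,\qquad Q=\sum_kk\gamma_k\,\U_{k-1}(P,\dots,P).
\end{equation}

We have $0<u\le\ln(1+e^{h_1})\le\ln2+\max(h_1,0)$. Hence
$h\le(|T^+|-1)\ln2$, where $T^+$ consists of the variables reached from the root by
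repeatedly following the first child of clauses with sign $+$. This is a Poisson
branching process with mean at most $1/2$. By symmetry there are absolute constants
$\kappa\in(0,1)$ and $C$ such that, whenever $b(\gamma)<1$,
\begin{equation}\label{tail}
|h|\le(|T|-1)\ln2,\qquad \E\,e^{\kappa|h|}\le C,\qquad
m_n:=\E\,p^n\le Cn^{-\kappa}.
\end{equation}
The last bound uses $p^n\le(n(1-p))^{-a}$, valid for $0<a\le1$. We also write
$m_s=\E\,p^s$ for complex $s$ with positive real part.

The mean cost of one more clause of length $k$ is
\begin{equation}\label{cost}
S_k:=-\frac{\partial\phi}{\partial\gamma_k}=\E\,u(h_1,\dots,h_k)
=\sum_{n\ge1}\frac{\lambda^n}{n}\,m_n^k ,
\end{equation}
with a one-sided derivative if $\gamma_k=0$. Indeed, at finite $N$ the derivative of
$N^{-1}\E\ln Z$ is the mean change of $\ln Z$ when a random $k$-clause is added. This
change is bounded by $\beta$ or, if $\beta=\infty$, by $\ln2$ times the total size of
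the clusters touched. That size has bounded second moment, and the clusters converge
to $k$ independent trees. Integrating in $\gamma_k$ and letting $N\to\infty$
gives~(\ref{cost}).

\subsection{Approaching the threshold}
\label{curve}

Fix a mixture $\gamma$ that is {\it critical}, $b(\gamma)=1$. We approach it along
the curve $\gamma_k(y)=\gamma_ky^{k-1}$, $0<y<1$, and regard $P$, $Q$, $m_s$ and $S_k$
as functions of $y$. Put
\begin{equation}
d(y)=\sum_kk\gamma_ky^{k-1},\qquad x=ye^{-d(y)},\qquad W=yP .
\end{equation}
Since $yd'(y)=b(\gamma(y))$, the function $x(y)$ increases on $(0,1)$ to a
non-degenerate maximum $x_c$ at $y=1$. A tree has $\sum(k-1)\ell_k=|T|-1$, so
(\ref{weight}) and~(\ref{RS}) become
\begin{equation}\label{W}
W=\sum_{n\ge1}x^nW_n=x\exp_*Q,\qquad Q=\sum_kk\gamma_k\,\U_{k-1}(W,\dots,W).
\end{equation}
Here $W_n$ is a positive, symmetric, finitely supported measure that does not depend
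on $x$. The total mass of $W$ is $y$, and $dy/dx\to\infty$ at $x_c$. The series for
the total mass therefore diverges for $x>x_c$.

The individual atoms behave much better than their sum. For an atomic measure let
$\|\mu\|_r=(\sum_h|\mu(\{h\})|^r)^{1/r}$.

\begin{lemma}\label{atoms}
For every $r>1$ and $n\ge1$, $\|\partial_x^nW\|_r$ stays bounded as $x\uparrow x_c$.
The same is true of $\|\partial_x^nQ\|_r$.
\end{lemma}

\begin{proof}
The function $u$ is positive and injective in each variable. Since $u$ and $-u$ have
disjoint ranges,
\begin{equation}\label{gain}
\|\U_j(\mu_1,\dots,\mu_j)\|_r\le2^{1/r-1}\|\mu_1\|_r\prod_{i\ge2}\|\mu_i\|_1 .
\end{equation}
By symmetry and multilinear interpolation,
$\|\U_j(\mu_1,\dots,\mu_j)\|_r\le\prod\|\mu_i\|_{r_i}$ whenever
$\sum(1-1/r_i)=1-1/r$. Convolution obeys the same inequality.

Differentiating~(\ref{W}) $n$ times gives
$\partial_x^nW=\mathcal L\,\partial_x^nW+R_n$, where
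\[
\mathcal L\mu=\sum_kk(k-1)\gamma_k\;W*\U_{k-1}(\mu,W,\dots,W).
\]
By~(\ref{gain}), $\mathcal L$ has norm at most $2^{1/r-1}<1$ for $\|\cdot\|_r$. The
remainder $R_n$ is a sum, with summable coefficients, of multilinear expressions in
$W$ and in at most $n$ derivatives of $W$, each of order less than $n$. Estimate the
factors $W$ by $\|W\|_1\le1$, and the derivatives in norms $\|\cdot\|_{r'}$ with
$r'>1$. By induction on $n$, for all $r>1$ at once, $\|R_n\|_r$ is bounded. All the
norms are finite for $x<x_c$, so $\|\partial_x^nW\|_r$ is bounded. The same
multilinear estimate then applies to $Q$.
\end{proof}

\subsection{Uniform continuation}

Let $(f_i)$ be a family of functions of $y\in(0,1)$, and let $B_i>0$. We write
$f_i\prec B_i$ if there are a disc $D$ centered at $y=1$ and a constant $C$, both
independent of $i$, such that each $f_i$ continues holomorphically from $D\cap(0,1)$
to $D$ with $|f_i|\le CB_i$. Two classical facts will be used.

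\smallskip\noindent{\it Two constants theorem.} If $f_i\prec B_i$, and
$|f_i|\le CB_i'$ on $(0,1)$ with $B_i'\le B_i$, then
$f_i\prec B_i^{\,\eta}B_i'^{\,1-\eta}$ for every $\eta\in(0,1)$. The reason is that
the harmonic measure of the slit $D\cap(0,1)$ tends to one at its tip.

\smallskip\noindent{\it Borel--Carath\'eodory inequality.} Suppose the $f_i$ are
holomorphic on a common disc centered at $1$ and uniformly bounded on $(0,1)$. If
$e^{f_i}\prec B_i$ with $B_i\ge2$, then $f_i\prec\ln B_i$.

\section{Singularity of the free-energy}
\label{free}

We prove Theorem~\ref{main}(b) in three steps. First, the order parameter is singular
for certain critical mixtures. Second, if the clause costs $S_k$ are regular, so is
the order parameter. Third, if the free-energy is regular for a set of mixtures of
positive measure, then the clause costs are regular at one of the mixtures of the
first step.

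\subsection{The order parameter}

Let $\gamma$ be critical, and put
\[
M(t)=\E\,e^{ith}=e^{\psi(t)},\qquad \psi(t)=\int(\cos tv-1)\,Q(dv).
\]

\begin{lemma}\label{order}
Suppose that $m_n\prec n^A$ for some $A$. Then the functions $\psi(t)$ and
$m_{4+i\tau}$, for $t,\tau\in\mathbb R$, continue holomorphically to a common disc
centered at $y=1$, and
\begin{equation}\label{dm}
d(y\,m_{4+i\tau})\prec(1+|\tau|)^3 .
\end{equation}
\end{lemma}

\begin{proof}
By~(\ref{tail}) and the two constants theorem, $m_n\prec n^{-\kappa/2}$. The $m_n$ are
then equicontinuous near $1$, and they are at most $1/2$ on $(0,1)$. So $|ym_n|\le1$
on a common disc, where $|d(ym_n)|\le|ym_n|$. By symmetry,
\[
m_s=\E(1-p)^s=1+\sum_{n\ge1}(-1)^n\binom sn m_n ,
\]
which continues $m_{4+i\tau}$ to this disc.

Put $q=1-e^{-|v|}$. The definition of $Q$ gives
\begin{equation}\label{mellin}
\int q^s\,Q(dv)=\lambda^s\,d(y\,m_s).
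\end{equation}
Since $\cos tv=\mathrm{Re}\,(1-q)^{it}$,
\[
\psi(t)=\sum_{n\ge1}(-\lambda)^n\,\mathrm{Re}\binom{it}{n}\,d(y\,m_n).
\]
We have
$|\binom{it}n|=\frac{|t|}n\prod_{j=1}^{n-1}(1+t^2/j^2)^{1/2}\le\frac{|t|}ne^{\pi|t|/2}$,
so this series continues $\psi(t)$ to the same disc.

Next we bound $M$. For $z\ge0$,
\[
G(z):=\E\,\sigma(h-z)=\sum_{n\ge1}e^{-z}(1-e^{-z})^{n-1}m_n\prec e^{-\kappa z/2}.
\]
Here $G(z)$ is the probability that $h$ plus an independent logistic variable exceeds
$z$. The logistic law has characteristic function $\pi t/\sinh\pi t$. Therefore
\[
M(t)=\frac{\sinh\pi t}{\pi t}\Bigl(1-2t\int_0^\infty G(z)\sin tz\,dz\Bigr)
\prec e^{\pi|t|}.
\]
On $(0,1)$ we have $|\psi|\le2$, so Borel--Carath\'eodory gives $\psi(t)\prec1+|t|$.

Finally let $g(v)=q^{4+i\tau}-1$. This function is $C^3$, and its derivatives of order
at most three have $L^1$ norm $O((1+|\tau|)^3)$. Hence
$|\hat g(t)|\le C(1+|\tau|)^3(1+|t|)^{-3}$, and
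\[
\int g\,dQ=\frac1{2\pi}\int\hat g(t)\,\bigl(\psi(t)+d(y)\bigr)\,dt\prec(1+|\tau|)^3 .
\]
With~(\ref{mellin}) this proves~(\ref{dm}).
\end{proof}

\begin{proposition}\label{poles}
Let $\beta\in(0,\infty]$, and let $\gamma$ be a critical mixture for which $d$ is a
rational function with at least two distinct finite poles. Then $m_n\prec n^A$ fails
for every $A$.
\end{proposition}

\begin{proof}
Suppose that it holds. By Lemma~\ref{order}, the functions
\[
g_\tau(y)=y\,m_{4+i\tau}=\int\sigma(h)^{4+i\tau}\,W(dh)
\]
and $d\circ g_\tau$ continue holomorphically to a common disc. By the identity
theorem, the meromorphic function $d\circ g_\tau$ has no pole there. So every
$g_\tau$ omits the two poles of $d$, and Montel's theorem shows that the family is
normal. It is bounded on $(0,1)$, hence bounded on a smaller disc. By Cauchy's
estimates, $g_\tau'(y)\to g_\tau'(1)$ as $y\uparrow1$, uniformly in $\tau$.

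For $y<1$,
\[
g_\tau'(y)=x'(y)\sum_h\partial_xW(\{h\})\,\sigma(h)^4\,e^{i\tau\ln\sigma(h)}
\]
is an absolutely convergent trigonometric series in $\tau$ with distinct frequencies.
Each coefficient tends to zero as $y\uparrow1$, by Lemma~\ref{atoms} and $x'(1)=0$.
Thus $\tau\mapsto g_\tau'(1)$ is an almost periodic function whose Fourier
coefficients all vanish. By Bohr's uniqueness theorem it is identically zero.

On the other hand, $\partial_yW$ is a symmetric probability measure. Jensen's
inequality gives $g_0'(y)\ge1/16$ for all $y<1$, a contradiction.
\end{proof}

\subsection{From clause costs to the order parameter}

We need two theorems on functions of two complex variables.

\smallskip\noindent{\it Levi's theorem}~\cite{KS}. A meromorphic function on a domain
of $\C^2$ extends meromorphically to the envelope of holomorphy of the domain.

\smallskip\noindent{\it Thullen's theorem}~\cite{Th}. Let $\Gamma$ be an irreducible
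analytic curve in a domain $\Omega\subset\C^2$, and let $V$ be a closed analytic curve
in $\Omega\setminus\Gamma$. If the closure of $V$ is analytic near one point of
$\Gamma$, then it is analytic in $\Omega$.

\begin{proposition}\label{levi}
Let $\gamma$ be critical and $K\ge2$. If $S_k\prec B^k$ for $k\ge K$, for some
constant $B$, then $m_n\prec1$.
\end{proposition}

\begin{proof}
Let $D$ be the disc in the hypothesis. The function
\[
\Phi(y,w)=\sum_{k\ge K}S_k(y)\,w^{k-1}
\]
is holomorphic on $D\times\{|w|<1/B\}$. Take a small disc $D_0\subset D$ centered at a
real point $y_0<1$. By~(\ref{tail}), $1-p\ge2^{-|T|}$, so $p^n\le n^{-a}2^{a|T|}$ for
$0<a\le1$. Lemma~\ref{sub} then shows that the $m_n$ are holomorphic on $D_0$, with
$|m_n|\le Cn^{-a}$ for some $a>0$. By~(\ref{cost}), $\Phi$ continues meromorphically to
$D_0\times\C$ as
\[
\Phi(y,w)=\sum_{n\ge1}\frac{\lambda^n}{n}\,\frac{m_n(y)^Kw^{K-1}}{1-m_n(y)w}.
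\]
The functions $m_n$ are distinct, being positive and strictly decreasing in $n$ at real
points. So $\Phi$ has a simple pole along each graph $w=1/m_n(y)$, with residue
$-\lambda^n/n$ in $w$. These residues are constant and pairwise different.

An automorphism of $D$ makes $D_0$ concentric with $D$. The set
$(D\times\{|w|<1/B\})\cup(D_0\times\C)$ then becomes a complete Reinhardt domain whose
logarithmically convex hull is $D\times\C$. By Levi's theorem, $\Phi$ is meromorphic on
$D\times\C$.

Let $V_n$ be the irreducible component of the polar set that contains the $n$th graph.
Outside a discrete subset of $V_n$, the polar set is locally a graph over $y$, the pole
is simple, and the residue is holomorphic. The rest of $V_n$ is connected, so the
residue equals $-\lambda^n/n$ on all of it. It follows that the part of $V_n$ above
$D_0$ is the $n$th graph alone.

In the coordinate $z=1/w$, $V_n$ is a closed analytic curve in
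$D\times(\C\setminus\{0\})$, contained in $\{|z|\le B\}$. Above $D_0$ its closure is the
graph of $m_n$. Thullen's theorem, with $\Gamma=\{z=0\}$, shows that the closure is
analytic in $D\times\C$. Being bounded in $z$, it is a finite branched cover of $D$. It
has one sheet above $D_0$, hence one sheet everywhere. It is therefore the graph of a
holomorphic function on $D$, bounded by $B$. This function equals $m_n$ on $D_0$, and
hence on $D\cap(0,1)$.
\end{proof}

\subsection{From almost every mixture to the clause costs}

Differentiating in the weights of a mixture to reach the order parameter is familiar
from generic $p$-spin models~\cite{Pan}. Here we need the derivatives in the complex
domain. The tool is the following estimate of Hartogs type (compare~\cite{JP}), whose
dependence on the dimension matters. It is proved in the Appendix.

\begin{lemma}\label{remez}
Let $f$ be holomorphic, with $|f|\le1$, on the polydisc of radius $L\ge4$ centered at
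the origin of $\C^\nu$. Suppose that $|f|\le\eta\le1$ on a subset of $[0,1]^\nu$ of
measure at least $\delta$. Then $|f|\le\eta^{1-\omega}$ on the polydisc of radius $2$,
where
\[
\omega=\frac{\ln(C_0\nu/\delta)}{\ln(L/2)}
\]
and $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $a_j(c)$ denote the $j$th Taylor coefficient of $\alpha\mapsto\phi(\alpha c)$ at a
point $\alpha_1$. If $\phi(\alpha c)$ is not singular at $\alpha_p(c)$, there are
positive rationals $\alpha_1,R,B$ with
\begin{equation}\label{bad}
\alpha_1<\alpha_p(c)<\alpha_1+R,\qquad |a_j(c)|\le BR^{-j}\quad\text{for all }j .
\end{equation}
Fix these rationals, and suppose that the set $\mathcal A$ of $\xi$
satisfying~(\ref{bad}) has positive measure. We derive a contradiction.

\smallskip\noindent{\it A box in which $\mathcal A$ is large.} For $H\ge K$, call a box a
set obtained by fixing the first $H$ binary digits of $\xi_K,\dots,\xi_H$. By martingale
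convergence there is $\xi^*\in\mathcal A$ such that, for all large $H$, the set
$\mathcal A$ has relative measure at least $1/2$ in the box containing $\xi^*$. Let
$c^*$ be the corresponding mixture, and let $\vartheta=\sqrt\theta$. By Lemma~\ref{sub}
at $\alpha_1c^*$ and Cauchy's estimates, there are $r<R$ and $B_1\ge B$ such that
\[
f_j:=a_jr^j/B_1
\]
satisfies $|f_j|\le1$ whenever $|c_k-c_k^*|\le r\vartheta^k$ for all $k\ge K$. On
$\mathcal A$ we have $|f_j|\le(r/R)^j$.

Rescale each coordinate affinely, so that the box becomes $\{0\le z_k\le1\}$. A unit of
$z_k$ changes $c_k$ by $\varepsilon\theta^k2^{-H}$ if $k\le H$, and
$c_k=\varepsilon\theta^kz_k$ if $k>H$. Split the indices into the blocks
\[
I_0=\{K,\dots,H\},\qquad I_i=\{k:2^{i-1}H<k\le2^iH\}\quad(i\ge1).
\]
There is $a>0$ such that, for large $H$, the bound $|f_j|\le1$ holds whenever
$|z_k|\le L_i:=\exp(a2^iH)$ for all $i$ and all $k\in I_i$.

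\smallskip\noindent{\it Propagation to a polydisc.} Put $\tau_{-1}=1/2$ and
$\tau_i=\tau_{i-1}-2^{-i-3}$, so that $\tau_i>1/4$. Call a choice of the coordinates in
$I_0,\dots,I_i$, with values in $[0,1]$, {\it good} if the conditional measure of
$\mathcal A$ given this choice is at least $\tau_i$. The empty choice is good. By
Fubini's theorem, the good extensions to $I_i$ of a good choice on $I_0,\dots,I_{i-1}$
have measure at least $2^{-i-3}$.

Fix $j$. Let $\eta_i$ be the supremum of $|f_j|$ over points whose coordinates in
$I_0,\dots,I_i$ are good and whose other coordinates have modulus at most $2$. Applying
Lemma~\ref{remez} in the block $I_i$ gives
\[
\eta_{i-1}\le\eta_i^{1-\omega_i},\qquad
\omega_i=\frac{\ln(C_0\,2^{2i+3}H)}{a2^iH-\ln2},\qquad
\sum_{i\ge0}\omega_i=O\Bigl(\frac{\ln H}{H}\Bigr).
\]
Every good choice can be completed to a point of $\mathcal A$. Also $f_j$ is uniformly
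continuous on the compact product $\Pi=\{|z_k|\le2\text{ for all }k\}$. Hence
$\limsup_i\eta_i\le(r/R)^j$, and $\eta_{-1}\le(r/R)^{j\prod(1-\omega_i)}$. In other words,
\begin{equation}\label{poly}
|a_j|\le B_1R_H^{-j}\quad\text{on }\Pi,\qquad\text{where }R_H\to R\text{ as }H\to\infty .
\end{equation}

\smallskip\noindent{\it A mixture with two poles.} Define $c^\circ$ by $z_k=1/2$ for
$K\le k\le H$, by $kc_k^\circ=(\theta/2)^k$ for odd $k>H$, and by $c_k^\circ=0$ otherwise.
As $H\to\infty$, $\alpha^\circ:=\alpha_p(c^\circ)$ tends to $\alpha_p(c^*)$. Fix
$H>1/\varepsilon$ so large that $\alpha_1<\alpha^\circ<\alpha_1+R_H$. The mixture
$\gamma=\alpha^\circ c^\circ$ is critical, and its function $d$ is rational with poles
at $\pm2/\theta$.

By~(\ref{poly}), the series $F(c)=\sum_ja_j(c)(\alpha^\circ-\alpha_1)^j$ converges
uniformly on $\Pi$. It equals $\phi(\alpha^\circ c)$ whenever $c\in\Pi$ is non-negative
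and $b(\alpha^\circ c)<1$, because $\phi(\alpha c)$ is then real-analytic on
$[\alpha_1,\alpha^\circ]$. For complex $y$ near $1$, the point
$c(y)=(c_k^\circ y^{k-1})$ has $|z_k|\le1$ for all $k$. By Cauchy's estimate in $z_k$, the
derivative $\partial F/\partial c_k$ at $c(y)$ is holomorphic in $y$ and is
$O(\theta^{-k})$. For real $y<1$ it equals $-\alpha^\circ S_k(y)$.

Thus $S_k\prec\theta^{-k}$ for $k\ge K$. Proposition~\ref{levi} gives $m_n\prec1$, which
contradicts Proposition~\ref{poles}. So each of the countably many sets $\mathcal A$ is
null, and $\phi(\alpha c)$ is almost surely singular at $\alpha_p$. If its cluster series
converged at some $\alpha>\alpha_p$, it would provide a continuation through $\alpha_p$.
\end{proof}

\section{Discussion}
\label{disc}

The model case in~\cite{SC} is the sum of all cluster probabilities. It equals $1$ below
$\alpha_p$, and its reordered series gives $1$ at all densities. In our notation the
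total mass $y$ of $W$ has a square-root branch point in $x$, and the change of variable
$x=ye^{-d(y)}$ unfolds it. Continuing to $y>1$ moves to the second sheet, which accounts
for the giant cluster.

Lemma~\ref{atoms} shows why this cannot work for the whole distribution of fields. No
single atom has a square-root term at $x_c$, but their sum does. The Fourier transform
sees the total mass at low frequency and resolves the atoms at high frequency, so its
continuations cannot be uniformly bounded. The exponential in~(\ref{RS}), that is, the
presence of variables of arbitrarily large degree, passes this failure on to smooth
observables. This is the role of the Borel--Carath\'eodory step in Lemma~\ref{order}.

Loops play no part, since every computation above takes place on trees. For the mixtures
of Theorem~\ref{main}(b) the reordered series does fail for the entropy, as Semerjian and
Cugliandolo expected for K-sat, but the cause is not the one they proposed. In
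particular, dependence on the local tree structure alone does not justify the
reordering.

Long clauses were used twice. They gave access to the moments through~(\ref{cost}), and
they supplied the poles of $d$. We now show that in 2-sat the order parameter is singular
without them.

\section{Pure 2-sat: a singularity from chains of implications}
\label{two}

In this Section $\beta=\infty$, and $\gamma$ is a critical mixture with finitely many
clause lengths and $\gamma_2>0$. Pure 2-sat is the case $d(y)=y$, where $\alpha=y/2$.

Along a chain of implications, the ratio $\rho=e^h$ is transformed by affine maps
$\rho\mapsto e^X(1+\rho)$, where $X$ is the field of the side branches. The affine group
is solvable, so very many chains give exactly the same field. The next lemma is a
counting version of Kesten's observation on return probabilities in amenable
groups~\cite{Kes}.

\begin{lemma}\label{heavy}
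The power series $W(\{0\})$ and $Q(\{\ln2\})$ in $x$ diverge for every $x>x_c$.
\end{lemma}

\begin{proof}
Fix $x>x_c$. The identities~(\ref{W}) hold coefficient by coefficient, so they hold at
$x$ for measures with values in $[0,\infty]$. The total mass of $W$ is infinite. Choose
$n_0$ such that $V=\sum_{n\le n_0}x^nW_n$ has mass at least $2/\gamma_2$, and let
$W'=\sum_{n>n_0}x^nW_n$.

Let $Q'$ be $\gamma_2$ times the image of $W'$ under $h\mapsto\ln(1+e^h)$. It is a part of
$Q$ made of terms of degree greater than $n_0$. Removing it does not change the terms of
$x\exp_*Q$ of degree at most $n_0$. Keeping the term of $\exp_*Q$ that is linear in $Q'$,
we get
\begin{equation}\label{chain}
W'\ge V*Q' .
\end{equation}
Let $X_1,X_2,\dots$ be independent, with law $V$ normalized to mass one. Pick an atom
$\ln\rho_0$ of $W'$, and put $\rho_i=e^{X_i}(1+\rho_{i-1})$. Iterating~(\ref{chain}) gives a
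constant $w>0$ such that
\[
W'(\{h\})\ge w\,2^j\,\mathbb P(\ln\rho_j=h)\qquad\text{for all }j\text{ and }h .
\]

Suppose $V$ has $\nu$ atoms. Then $X_1+\dots+X_L$ takes at most $(L+1)^\nu$ values. By
symmetry and the Cauchy--Schwarz inequality,
\[
\mathbb P(X_1+\dots+X_{2L}=0)\ge(L+1)^{-\nu}.
\]
Fix $L$ with $4^L(L+1)^{-\nu}\ge2$. A block of $2L$ steps with zero sum acts on $\rho$ as a
translation, taken from a finite set of size $\nu'$. Translations commute, so after $J$
such blocks $\rho$ takes at most $(J+1)^{\nu'}$ values. Hence $W'$ has an atom of mass at
least $w\,2^J(J+1)^{-\nu'}$, and $\sup_hW(\{h\})=\infty$.

For $v=\ln(1+e^h)$, the quadratic term of $\exp_*Q$ gives
\[
W(\{0\})\ge x\,Q(\{v\})\,Q(\{-v\})\ge x\gamma_2^2\,W(\{h\})^2 .
\]
So $W(\{0\})=\infty$. Finally, $Q(\{\ln2\})\ge\gamma_2W(\{0\})$.
\end{proof}

\begin{lemma}\label{pring}
As functions of $y$, neither $W(\{0\})$ nor $Q(\{\ln2\})$ continues holomorphically
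through $y=1$.
\end{lemma}

\begin{proof}
Let $f$ be either function. Near $y=1$ there is a holomorphic coordinate $\zeta$ with
$x_c-x=\zeta^2$. If $f$ continued, it would be a convergent power series in $\zeta$. An odd
power of $\zeta$ would make some $x$-derivative unbounded, which Lemma~\ref{atoms}
excludes. So $f$ would be holomorphic in $x$ at $x_c$. But $f$ has non-negative coefficients
in $x$, and its radius of convergence is $x_c$ by Lemma~\ref{heavy}. This contradicts
Pringsheim's theorem.
\end{proof}

\begin{proposition}\label{finite}
For the mixtures of this Section, $m_n\prec n^A$ fails for every $A$.
\end{proposition}

\begin{proof}
Suppose that it holds. Since $d$ is a non-constant polynomial, $|z|\le C(1+|d(z)|)$ on
$\C$. Lemma~\ref{order} then gives $m_{4+i\tau}\prec(1+|\tau|)^3$.

By Mellin inversion, a smooth function $f$ supported in $[1/5,1]$ can be written as
$f(p)=\int\tilde f(\tau)\,p^{4+i\tau}d\tau$, with
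$|\tilde f(\tau)|\le C\|f\|_{C^5}(1+|\tau|)^{-5}$. Hence $\E f(p)\prec\|f\|_{C^5}$.

Let $\chi$ be smooth, even and supported in $[-1,1]$, with $0\le\chi\le1$ and
$\sum_{j\in\mathbb Z}\chi(h-j)=1$. Put $M_j(t)=\E\,\chi(h-j)\cos th$, so that
$M=M_0+2\sum_{j\ge1}M_j$. Since $\sigma(-1)>1/5$, the preceding bound gives
$M_j(t)\prec(1+|t|)^5e^{5j}$ for $j\ge0$. On $(0,1)$ we have $|M_j|\le Ce^{-\kappa j}$
by~(\ref{tail}). The two constants theorem gives $M_j(t)\prec(1+|t|)^5e^{-\kappa j/2}$, and
so $M(t)\prec(1+|t|)^5$. A second use of Borel--Carath\'eodory yields
\begin{equation}\label{log}
\psi(t)\prec\ln(2+|t|).
\end{equation}

This bound is strong enough to isolate an atom. For $j\ge1$ let
\[
f_j(y)=\int\chi\bigl(2^j(v-\ln2)\bigr)\,Q(dv).
\]
By~(\ref{log}) and Fourier inversion, $f_j\prec j$, say on the disc $D$. Consider a clause
whose subtrees have $n$ variables in all. The number $e^{-u}=1-p_1\cdots p_{k-1}$ is rational
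with denominator at most $2^n$. So either $u=\ln2$ or $|u-\ln2|\ge2^{-n-1}$. On a fixed
compact interval in $D\cap(0,1)$, Lemma~\ref{sub} shows that $n$ has an exponential tail.
On that interval we therefore have $|f_j-Q(\{\ln2\})|\le Ce^{-\delta j}$ for some $\delta>0$.

Apply the two constants theorem in $D$ slit along this interval. On each compact subset of
$D$ it gives $|f_{j+1}-f_j|\le Cje^{-\delta'j}$ for some $\delta'>0$. So the $f_j$ converge
to a holomorphic continuation of $Q(\{\ln2\})$ to $D$. This contradicts Lemma~\ref{pring}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pure}]
Part (a) is Proposition~\ref{finite}. Part (c) follows from Lemmas~\ref{atoms}
and~\ref{pring}, since $\mathbb P(p_\alpha=1/2)=W(\{0\})/y$.

For (b), suppose that $\Delta$ continues. Then there are $\alpha_1<1/2$ and $R>1/2-\alpha_1$
such that $\Delta$ is holomorphic and bounded on the bidisc of radius $R$ centered at
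$(\alpha_1,\alpha_1)$. Write $m_n(\alpha)=\sum_jm_{n,j}(\alpha-\alpha_1)^j$. The coefficients
$m_{n,j}$ are real. As in the proof of Proposition~\ref{levi}, $|m_n|\le Cn^{-a}$ near
$\alpha_1$, so~(\ref{Delta}) converges uniformly near $(\alpha_1,\alpha_1)$. The coefficient
of $(\alpha-\alpha_1)^j(\alpha'-\alpha_1)^j$ in $-\Delta$ is therefore a sum of squares, and
Cauchy's estimate gives
\[
\sum_{n\ge1}\frac{m_{n,j}^2}{n}\le CR^{-2j}.
\]
Hence $|m_{n,j}|\le C\sqrt n\,R^{-j}$. This gives $m_n\prec\sqrt n$, contrary to (a).
\end{proof}

\section{Conclusions and perspectives}
\label{concl}

For almost every mixture in the family of Theorem~\ref{main}(b), percolation is a transition
of infinite order, at any fixed temperature. The cluster series cannot be summed in the
ordinary sense beyond it. These mixtures come arbitrarily close to pure K-sat, for every
$K\ge2$.

For pure K-sat we fall short of the entropy itself. When $K=2$, its derivative is the
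diagonal of a function that we have shown to be singular, but we have not excluded a
cancellation on the diagonal. When $K\ge3$, the maps along a chain are not affine, and our
arguments do not settle even the behavior of the order parameter. The proofs also give no
estimate of the order at which the divergence of the series becomes visible. They do not
decide whether its radius of convergence equals $\alpha_p$ or is smaller. Finally, the
Viana--Bray model without a field has a free-energy that is linear in the connectivity below
percolation~\cite{SC}. It would be interesting to know whether a field makes it singular.

\section*{Appendix}

\noindent{\it Proof of Lemma~\ref{remez}.}
We may assume $0<\eta<1$. Let $f_\ell$ be the Taylor polynomial of $f$ of total degree
$\ell=\lfloor\ln(1/\eta)/\ln(L/2)\rfloor$. On the polydisc of radius $2$ the homogeneous part
of $f$ of degree $i$ is at most $(2/L)^i$. So $|f-f_\ell|\le2\eta$ there, and
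$|f_\ell|\le3\eta$ on the given set.

The Brudnyi--Ganzburg inequality~\cite{BG} states that the supremum of a polynomial of degree
$\ell$ on a convex body in $\mathbb R^\nu$ is at most $(4\nu/\delta)^\ell$ times its supremum
on a subset of relative measure $\delta$. For complex coefficients one applies it to the real
parts of unimodular multiples. Thus $|f_\ell|\le3\eta(4\nu/\delta)^\ell$ on $[0,1]^\nu$.

Let $o$ be the center of the cube, and let $z=z'+iz''$ lie in the polydisc of radius $2$. The
point $o+a(z'-o)+a'z''$ lies in the cube for real $|a|,|a'|\le1/10$. Apply Bernstein's bound
on the growth of a polynomial off an interval, once in $a$ and once in $a'$, at
$(a,a')=(1,i)$. This costs a factor $C^\ell$ with $C$ absolute. Therefore
\[
|f(z)|\le5\eta\,(C_0\nu/\delta)^\ell\le5\eta^{1-\omega}.
\]
Applying this to $f^n$ and $\eta^n$, and letting $n\to\infty$, removes the factor $5$.
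\qed

\bigskip
\noindent{\it End of the proof of Theorem~\ref{main}(a).}
Take $\gamma=\alpha c$ with $\alpha<\alpha_p$. By Lemma~\ref{sub}, the derivatives
$P^{(n)}=\partial_\alpha^nP$, $n\ge1$, are symmetric signed measures of total mass zero and
finite first moment. For such a measure let $[\mu]_n$ be the supremum of $|\int f\,d\mu|$
over smooth $f$ with $f(0)=0$ and $|f^{(i)}|\le1$ for $1\le i\le n$. Even functions suffice.
We show by induction that $[P^{(n)}]_n$ is bounded on $[0,\alpha_p)$.

The function $u(h_1,\dots,h_j)$ is the difference of the logarithms of two partition functions
of $j$ binary variables in the fields $h_i$. Its partial derivatives are differences of
cumulants, so they are bounded by constants that depend only on their order. Moreover
$0\le\partial u/\partial h_1\le\sigma(h_1)$.

Differentiating~(\ref{RS}) $n$ times gives $P^{(n)}=\mathcal LP^{(n)}+R_n$, where now
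\[
\mathcal L\mu=\alpha\sum_kk(k-1)c_k\;P*\U_{k-1}(\mu,P,\dots,P).
\]
The integral $\int f\,dR_n$ is a sum, with summable coefficients, of integrals of
$f(h_0\pm u\pm\dots\pm u)$ with at most $n$ terms $u$. Each variable is integrated against $P$
or against some $P^{(i)}$ with $i<n$, and the orders $i$ add up to at most $n$. The partial
derivatives of the integrand of orders $1$ to $n$ are bounded. Integrating one variable at a
time bounds each term by a constant times the product of the corresponding $[P^{(i)}]_i$.
Terms that contain no $P^{(i)}$ are bounded by~(\ref{tail}). So $[R_n]_n$ is bounded.

For even $f$ and symmetric $\mu$ we have $\int f\,d(\mathcal L\mu)=\int\mathcal Tf\,d\mu$, with
\[
\mathcal Tf(h)=\alpha\sum_kk(k-1)c_k\;\frac12\sum_\pm
\E f\bigl(h_0+u(\pm h,h_2,\dots,h_{k-1})\bigr).
\]
Since $\alpha b(c)<1$ and $\sigma(h)^i+\sigma(-h)^i\le1$,
\[
\|(\mathcal Tf)^{(i)}\|_\infty\le\frac12\|f^{(i)}\|_\infty
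+C_i\sum_{1\le l<i}\|f^{(l)}\|_\infty .
\]
This system is triangular with diagonal $1/2$, so $[\mathcal L^j\mu]_n\le C(3/4)^j[\mu]_n$.
Hence $P^{(n)}=\sum_j\mathcal L^jR_n$ is bounded in $[\,\cdot\,]_n$, which completes the
induction.

By~(\ref{cost}), $\partial_\alpha\phi(\alpha c)=-\sum_kc_k\int u\,dP^{\otimes k}$. The same
estimate, one variable at a time, bounds all its derivatives on $[0,\alpha_p)$. Each derivative
is therefore Lipschitz and has a limit at $\alpha_p$.
\qed

\end{document}
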